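# A sparsity threshold for the worst-case convergence of a projection algorithm with Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the linear convergence theorem for the projection algorithm of Feng and Wang can be made uniform. Let the sensing matrix $A$ be an $m\times n$ Gaussian matrix with orthonormalized rows, where $m/n$ tends to a constant in $(0,1)$. Let $s_*$ be the largest sparsity at which $\ell_1$-minimization recovers every signal. With high probability, the worst-case complexity passes from polynomial to exponential at $s_*$. If the minimizer has fewer than $s_*$ nonzero entries, the number of iterations per digit is polynomial in $n$ and in the ratio of the initial error to the regularization parameter. For $n^{2/3}\ll\ell\le cn$, there are data $y$, with this ratio $O(\sqrt n)$, whose unique minimizer has at most $s_*+(1+o(1))\ell$ nonzero entries and for which the algorithm, started from $0$ or $A^\top y$, keeps a constant relative error for $2^\ell$ iterations. Exponential lower bounds also hold for ISTA, FISTA and Douglas–Rachford splitting. They come from a recoverable sign pattern with an exponentially small sharpness constant. Such a pattern appears, with high probability, after a small Gaussian perturbation of any well-conditioned matrix whose kernel has the Kashin property.

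**Mathematics Subject Classifications.** 90C25, 90C60, 94A12, 60B20.

**Keywords.** Compressive sensing, projection-type algorithm, linear convergence, lower bound, null space property, random subset sum.

## 1. Introduction

Compressive sensing seeks a sparse vector $x\in R^n$ from measurements $y\approx Ax$, where $A\in R^{m\times n}$ and $m<n$. The two usual decoders are basis pursuit denoising,

$$\min_{x\in R^n}\ \Phi(x):=\tfrac12\|Ax-y\|^2+\rho\|x\|_1,\qquad \rho>0, \tag{1.1}$$

and, for exact data, basis pursuit,

$$\min\ \|x\|_1\quad\text{s.t.}\quad Ax=y. \tag{1.2}$$

Let $s_*(A)$ be the largest $s$ such that every $s$-sparse vector $\bar x$ is the unique solution of (1.2) with $y=A\bar x$. This is the strong recovery threshold. For Gaussian matrices with $m$ proportional to $n$, it is proportional to $n$ [10].

Figueiredo et al. [12] solved (1.1) as a quadratic program over an orthant. Feng and Wang [11] applied a half-space projection algorithm to this program, stated a linear convergence theorem, and tested the algorithm on matrices with orthonormal rows. Their rate involves an error bound constant $\tau$ [11, (3.11)], which they do not estimate. We ask for which sparsity levels the rate can be bounded uniformly in the data.

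Much is known on the positive side. Hale et al. [15], Tao et al. [22] and Demanet and Zhang [8] obtained eventual linear rates for several splitting methods. Agarwal et al. [1] and Xiao and Zhang [23] proved global rates under restricted eigenvalue assumptions. Closest to our question, Roulet et al. [20] identified the null space property with sharpness of (1.2) and deduced linear rates for restarted methods. They also observed numerically that running times peak where recovery barely holds. Ding and Wang [9] showed that the corresponding condition numbers are bounded once $m$ exceeds a constant multiple of the recovery threshold.

On the negative side, Chaudhry et al. [5] pointed out that restricted eigenvalues leave part of the Hoffman constant of (1.1) uncontrolled. Slow transient phases of first-order methods are studied in [16, 22]. Bastounis et al. [2] established barriers to computing minimizers from inexact input. To our knowledge, the literature contains no superpolynomial iteration bound for a typical sensing matrix and a sparse recoverable signal, and it does not locate the sparsity at which uniform polynomial bounds end.

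We show that they end at $s_*(A)$, up to $O(n^{2/3})$, for row-orthonormalized Gaussian matrices with $m=\lfloor\delta n\rfloor$ and fixed $\delta\in(0,1)$. Write $R$ for the initial error. By Theorem 4.2, the following statements hold with probability $1-O(\ell^{-1/2})$ when $C\le\ell\le cn$.

- If the solution of (1.1) has at most $s_*(A)-j$ nonzero entries, then $O\big(\frac nj(\frac nj+\frac R\rho)\big)$ iterations gain one digit.
- There are data with $R/\rho=O(\sqrt n)$, whose solution has at most $s_*(A)+\ell+O(n/\sqrt\ell)$ nonzero entries, for which a fixed relative accuracy takes $\Omega(2^\ell\sqrt n)$ iterations from the starting point used in [11].
- For all data, $e^{O(n)}(1+R/\rho)$ iterations gain one digit.

The upper bounds follow the known route from sharpness to linear convergence. The new part is the lower bound. It rests on Theorem 4.1, which concerns only the matrix and applies to small Gaussian perturbations of a large deterministic class. Its proof isolates a rank-one part of the randomness that shifts the suitably normalized sharpness constants of $2^\ell$ sign patterns by the $2^\ell$ signed sums of one Gaussian vector.

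The lower bound is a worst-case statement about the distance to the solution. The signal depends on $A$, and for (1.1) so does a noise term of norm at most $\rho\sqrt n$. The corresponding bound for Douglas–Rachford splitting on (1.2) uses exact data.

Section 2 recalls the algorithm and defines the margin of a sign pattern. Section 3 bounds the iteration count from above and below in terms of this margin. Section 4 estimates the margins of random matrices and proves the main results. Section 5 concludes the paper.

We use the following notation. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_0$ is the number of nonzero entries of $x$, and $\|x\|_{(s)}$ is the sum of the $s$ largest numbers $|x_i|$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $x_+$ is the positive part of $x$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries.

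## 2. Formulation and algorithm

For $u=(\mu;\nu)\in R^{2n}$ and $x\in R^n$, put $x[u]=\mu-\nu$ and $u[x]=(x_+;(-x)_+)$. The map $x\mapsto u[x]$ preserves norms and is nonexpansive. Problem (1.1) is equivalent to

$$\min_{u\in R^{2n}_+}\ f(u):=\tfrac12\|Ax[u]-y\|^2+\rho\sum_{i=1}^n(\mu_i+\nu_i), \tag{2.1}$$

and $f(u[x])=\Phi(x)$. Whenever an algorithm is run, we assume $AA^\top=I$, as in the experiments of [11]. The Hessian of $f$ then has norm $2$. Let $F=\nabla f$.

**Algorithm 2.1** [11].

Step 0. Choose $0<\beta<1/2$, $t\in[0,1]$ and $u^0\in R^{2n}$. Put $k=0$.

Step 1. Compute $z^k=(u^k-\beta F(u^k))_+$ and $a^k=u^k-\beta F(u^k)-z^k$.

Step 2. Let $u^{k+1}$ be the projection of $u^k-\beta F(z^k)-ta^k$ onto
$$H_k=\{u:\langle a^k,u-z^k\rangle\le0\}.$$

Step 3. Increase $k$ by one and return to Step 1.

The reconstructed signal is $x^k=x[u^k]$. We omit the stopping test, since the sequence is constant once $z^k=u^k$. For $t=0$ this is the subgradient extragradient method of Censor et al. [4].

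A *pattern* is a vector $p\in\{-1,0,1\}^n$. We associate with it the function

$$\varphi_p(v):=\sum_{i:\,p_i=0}|v_i|-\langle p,v\rangle=\|v\|_1-2\sum_{i=1}^n(p_iv_i)_+ \tag{2.2}$$

and the *margin*

$$\lambda_A(p):=\min\{\varphi_p(v): Av=0,\ \|v\|_1=1\}\le 1. \tag{2.3}$$

The function $\varphi_p$ is $1$-Lipschitz in the $\ell_1$-norm. Replacing $p_i$ by zero increases $\varphi_p(v)$ by an amount between $0$ and $2|v_i|$. If $p=\operatorname{sign}x$, then

$$\|x-v\|_1\ge\|x\|_1+\varphi_p(v), \tag{2.4}$$

with equality for small $v$. Thus the margin is the sharpness constant of [20] at $x$. The next two propositions are standard.

**Proposition 2.1** [13, Chap. 4].

(i) *A vector $x$ solves (1.2) with $y=Ax$ if and only if $\lambda_A(\operatorname{sign}x)\ge0$. This holds if and only if the row space of $A$ meets $\partial\|x\|_1$. The vector $x$ is the unique solution if and only if $\lambda_A(\operatorname{sign}x)>0$.*

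(ii) *The number $s_*(A)$ is the largest $s$ such that $\|v\|_{(s)}<\frac12\|v\|_1$ for every nonzero $v\in\ker A$.*

**Proposition 2.2** [7, 13, 14, 18]. *Let $G$ be a standard Gaussian $m\times n$ matrix with $m<n$.*

(i) *For $a\ge0$, with probability at least $1-2e^{-a^2/2}$, all $m$ singular values of $G$ lie between $\sqrt n-\sqrt m-a$ and $\sqrt n+\sqrt m+a$.*

(ii) *There are absolute constants $c,C>0$ such that, with probability at least $1-Ce^{-cm}$, every $v\in\ker G$ satisfies $\|v\|\le C\sqrt{\log(en/m)/m}\,\|v\|_1$.*

For $D\ge1$, we call an $m\times n$ matrix $B$ with $m<n$ *$D$-regular* if its $m$ singular values lie in $[1/D,D]$ and its kernel has the Kashin property

$$\|v\|\le D\|v\|_1/\sqrt n\qquad\text{for all }v\in\ker B. \tag{2.5}$$

If $m=\lfloor\delta n\rfloor$ with $\delta\in(0,1)$, then $G/\sqrt n$ is $D$-regular with probability at least $1-Ce^{-cn}$, where $D,c,C$ depend only on $\delta$. The same is true of the matrix obtained by orthonormalizing the rows of $G$.

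## 3. Convergence

Throughout this section, $A$ is $D$-regular and $AA^\top=I$. We begin with three lemmas. The first extends [11, Lemma 3.2] to comparison points that need not be solutions.

**Lemma 3.1.** *For every $w\in R^{2n}_+$, Algorithm 2.1 satisfies*

$$\|u^{k+1}-w\|^2\le\|u^k-w\|^2-(1-4\beta^2)\|u^k-z^k\|^2-2\beta\big(f(z^k)-f(w)\big). \tag{3.1}$$

*Proof.* We drop the index $k$ and write $u^+=u^{k+1}$. Since $z$ is the projection of $u-\beta F(u)$ onto $R_+^{2n}$, we have $\langle a,w-z\rangle\le0$. Hence $w\in H$, and the projection inequality for $u^+$ gives

$$\|u^+-w\|^2\le\|u-w\|^2-\|u-u^+\|^2+2\langle\beta F(z)+ta,\,w-u^+\rangle .$$

Split $w-u^+=(w-z)+(z-u^+)$. By convexity and $t\ge0$,

$$\langle\beta F(z)+ta,w-z\rangle\le\beta\big(f(w)-f(z)\big).$$

Since $u^+\in H$ and $t\le1$,

$$\begin{aligned}\langle\beta F(z)+ta,z-u^+\rangle&\le\langle\beta F(z)+a,z-u^+\rangle\\&=\langle u-z,z-u^+\rangle+\beta\langle F(z)-F(u),z-u^+\rangle .\end{aligned}$$

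Now (3.1) follows from

$$2\langle u-z,z-u^+\rangle-\|u-u^+\|^2=-\|u-z\|^2-\|z-u^+\|^2$$

and $2\beta\langle F(z)-F(u),z-u^+\rangle\le4\beta^2\|u-z\|^2+\|z-u^+\|^2$. □

**Lemma 3.2.** *Let $x^*$ solve (1.1), let $u^*=u[x^*]$, and suppose that $\lambda:=\lambda_A(\operatorname{sign}x^*)>0$. For $z\in R^{2n}_+$ and $E=f(z)-f(u^*)$,*

$$\|z-u^*\|\le\|x[z]-x^*\|+E/\rho, \tag{3.2}$$

$$\|z-u^*\|\le\frac D\lambda\Big(3\sqrt{2E}+E/\rho\Big). \tag{3.3}$$

*In particular, $x^*$ is the only solution of (1.1).*

*Proof.* By optimality, $g=A^\top(y-Ax^*)/\rho$ belongs to $\partial\|x^*\|_1$. Put $x=x[z]$ and $h=x-x^*$, and write $z=u[x]+(\omega;\omega)$ with $\omega\ge0$. Expanding $f$ gives

$$E=\tfrac12\|Ah\|^2+\rho\Delta+2\rho\|\omega\|_1,\qquad \Delta:=\|x\|_1-\|x^*\|_1-\langle g,h\rangle\ge0 .$$

Moreover $\|z-u^*\|\le\|h\|+2\|\omega\|_1$, which proves (3.2).

Write $h=v+\pi$, where $\pi=A^\top Ah$ and $v\in\ker A$. Then $\|\pi\|=\|Ah\|\le\sqrt{2E}$ and $\langle g,h\rangle=\langle g,\pi\rangle\le\|\pi\|_1$. By (2.4),

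$$\Delta\ge\lambda\|v\|_1-2\|\pi\|_1\ge\lambda\|v\|_1-2\sqrt n\,\|\pi\|.$$

Together with (2.5), this gives $\|v\|\le(D/\lambda)(\Delta+2\|\pi\|)$. Since $D/\lambda\ge1$ and $\Delta+2\|\omega\|_1\le E/\rho$, we obtain (3.3). □

The third lemma turns a small margin into an instance with a nearly optimal point far from the solution.

**Lemma 3.3.** *Let $p$ be a pattern with $0<\lambda:=\lambda_A(p)\le1/2$. Let $\rho>0$ and $X\ge2\rho\sqrt n$, and put*

$$K:=\frac{X}{16\rho\lambda\sqrt n}. \tag{3.4}$$

*There are $\bar x,x'\in R^n$ and a vector $g\in\partial\|\bar x\|_1$ in the row space of $A$ with the following properties.*

(i) *We have $\|\bar x\|=X$ and $\|\bar x\|_0\le\|p\|_0$. The vector $\bar x$ is the unique solution of (1.2) with data $A\bar x$, and the unique solution of (1.1) with data*
$$y=A\bar x+\rho Ag,\qquad\text{where }\|\rho Ag\|\le\rho\sqrt n. \tag{3.5}$$

(ii) *The supports of $\bar x$ and $x'$ are disjoint, $Ax'=A\bar x$, and*
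$$\Gamma:=\rho(\|x'\|_1-\|\bar x\|_1)\le\frac{X^2}{4K},\qquad V:=\|\bar x-x'\|\le4DX.$$

(iii) *For $x^0\in\{0,A^\top y\}$, we have $\|x^0-x'\|^2\le V^2-\frac34X^2$ and $\|x^0-\bar x\|^2\le2X^2$.*

*Proof.* Take a nonzero $v\in\ker A$ with $\varphi_p(v)=\lambda\|v\|_1$, and let $S=\{i:p_iv_i>0\}$. By (2.2),

$$\|v_S\|_1=\tfrac12(1-\lambda)\|v\|_1\ge\tfrac14\|v\|_1 .$$

Scale $v$ by a positive factor so that $\|v_S\|=X$. Then $\|v\|_1\le4\sqrt nX$. Set $\bar x=v_S$ and $x'=\bar x-v$. We get $\Gamma=\rho\lambda\|v\|_1\le X^2/(4K)$, and (2.5) gives $V=\|v\|\le4DX$. This proves (ii).

The pattern $\operatorname{sign}\bar x$ arises from $p$ by replacing some entries by zero, so its margin is at least $\lambda$. Proposition 2.1 provides $g$ and the uniqueness in (1.2). For the data (3.5) we have $A^\top(y-A\bar x)=\rho g$, so $\bar x$ solves (1.1). By Lemma 3.2 it is the only solution. Since $\|g\|\le\sqrt n$, (i) follows.

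Finally, $\|x'\|^2=V^2-X^2$, which gives (iii) for $x^0=0$. For $x\in\{\bar x,x'\}$, the decomposition

$$A^\top y-x=-(I-A^\top A)x+\rho g$$

is orthogonal. Hence $\|A^\top y-x\|^2\le\|x\|^2+X^2/4$, which gives (iii) for $x^0=A^\top y$. □

We can now bound the iteration count in both directions.

**Theorem 3.1.** *Under the assumptions of Lemma 3.2, let $R=\|u^0-u^*\|>0$ and*

$$\alpha=\min\Big\{\frac{\lambda^2}{72D^2},\ \frac{\rho\lambda}{2DR}\Big\}.$$

*Then, for every $k$,*

$$\|u^{k+1}-u^*\|^2\le\big(1-\beta(1-4\beta^2)\alpha\big)\|u^k-u^*\|^2.$$

*Proof.* By (3.1), $\|u^k-u^*\|\le R$. The map $u\mapsto(u-\beta F(u))_+$ is nonexpansive and fixes $u^*$, so also $\|z^k-u^*\|\le R$. Apply (3.3) to $z^k$. One of the two terms on its right side is at least $\frac12\|z^k-u^*\|$, and in either case

$$f(z^k)-f(u^*)\ge\alpha\|z^k-u^*\|^2.$$

By (3.1), the squared distance to $u^*$ therefore decreases by at least

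$$2\beta(1-4\beta^2)\alpha\big(\|u^k-z^k\|^2+\|z^k-u^*\|^2\big)\ge\beta(1-4\beta^2)\alpha\|u^k-u^*\|^2 .\qquad\square$$

**Theorem 3.2.** *Run Algorithm 2.1 on the data (3.5) of Lemma 3.3 from $u^0=u[x^0]$, where $x^0\in\{0,A^\top y\}$, and let $u^*=u[\bar x]$. Then*

$$\|u^k-u^*\|\ge\frac X{16D}\qquad\text{for all }k\le K. \tag{3.6}$$

*Moreover, $\|x^k-\bar x\|\ge X/(32D)$ for all but at most $CX/\rho$ of these $k$, where $C$ depends only on $D$ and $\beta$.*

*Proof.* Let $u'=u[x']$. The supports of $\bar x$ and $x'$ are disjoint, so $\|u'-u^*\|=V$. Also $f(u')-f(z^k)\le f(u')-f(u^*)=\Gamma$. For $k\le K$, Lemmas 3.1 and 3.3 give

$$\|u^k-u'\|^2\le V^2-\tfrac34X^2+2\beta k\Gamma\le V^2-\tfrac12X^2 .$$

Now (3.6) follows from the triangle inequality and

$$V-\sqrt{V^2-a}\ge\frac a{2V}\ge\frac a{8DX}\qquad(0\le a\le V^2). \tag{3.7}$$

Next put $E_k=f(z^k)-f(u^*)$. Summing (3.1) with $w=u^*$ yields

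$$\sum_{k\ge0}\Big[(1-4\beta^2)\|u^k-z^k\|^2+2\beta E_k\Big]\le2X^2. \tag{3.8}$$

By (3.2) and $\|x[z^k]-x^k\|\le\sqrt2\|u^k-z^k\|$,

$$\|u^k-u^*\|\le3\|u^k-z^k\|+\|x^k-\bar x\|+E_k/\rho .$$

If $k\le K$ and $\|x^k-\bar x\|<X/(32D)$, it follows that $\|u^k-z^k\|\ge X/(192D)$ or $E_k\ge\rho X/(64D)$. By (3.8), this happens for at most

$$\frac{2(192D)^2}{1-4\beta^2}+\frac{64DX}{\beta\rho}$$

values of $k$. Since $X/\rho\ge2$, the proof is complete. □

The same instance is hard for other methods. Let $\mathcal S_a$ denote soft thresholding at level $a$. For $0<\gamma\le1$, put $T(x)=\mathcal S_{\gamma\rho}(x-\gamma A^\top(Ax-y))$. ISTA is the iteration $x^k=T(x^{k-1})$. FISTA [3] can be written as

$$x^k=T\big((1-\theta_k^{-1})x^{k-1}+\theta_k^{-1}\xi^{k-1}\big),\qquad \xi^k=\theta_kx^k-(\theta_k-1)x^{k-1},$$

where $\xi^0=x^0$, $\theta_0=0$, and $\theta_k\ge1$ solves $\theta_k^2-\theta_k=\theta_{k-1}^2$. Douglas–Rachford splitting for (1.2) with parameter $\rho$ is

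$$w^{k+1}=w^k+\mathcal S_\rho\big(2P(w^k)-w^k\big)-P(w^k),\qquad x^k=P(w^k),$$

where $P$ is the projection onto the feasible set of (1.2).

**Theorem 3.3.** *In the setting of Lemma 3.3, we have $\|x^k-\bar x\|\ge X/(16D)$ in each of the following cases:*

(i) *ISTA with the data (3.5), $x^0\in\{0,A^\top y\}$ and $k\le K/2$;*

(ii) *FISTA with the same data and starting points, and $k\le\sqrt{K/2}$;*

(iii) *Douglas–Rachford splitting with the exact data $A\bar x$, $w^0=A^\top A\bar x$ and $k\le\sqrt K/(16D)$.*

*Proof.* By [3, Lemma 2.3], for all $x$ and $w$,

$$2\gamma\big(\Phi(T(x))-\Phi(w)\big)\le\|x-w\|^2-\|T(x)-w\|^2. \tag{3.9}$$

(i) Taking $w=x'$ gives $\|x^k-x'\|^2\le\|x^0-x'\|^2+2k\Gamma\le V^2-X^2/2$. Apply (3.7).

(ii) At step $k$, take $w=(1-\theta_k^{-1})x^{k-1}+\theta_k^{-1}x'$ in (3.9) and multiply by $\theta_k^2$. With $\Phi_k=\Phi(x^k)-\Phi(x')$, convexity gives

$$2\gamma\big(\theta_k^2\Phi_k-\theta_{k-1}^2\Phi_{k-1}\big)\le\|\xi^{k-1}-x'\|^2-\|\xi^k-x'\|^2 .$$

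We sum these inequalities and use $\Phi_k\ge-\Gamma$ and $\theta_k\le k$ to get

$$\|\xi^k-x'\|^2\le\|x^0-x'\|^2+2k^2\Gamma\le V^2-X^2/2.$$

The point $x^k$ is a convex combination of $\xi^0,\dots,\xi^k$, so it obeys the same bound. Apply (3.7).

(iii) Let $w'=x'-\rho g$. Then $P(w')=x'$, and one iteration moves $w'$ by $e=\mathcal S_\rho(x'+\rho g)-x'$. The point $x'+e$ minimizes $\psi(x)+\frac12\|x-x'\|^2$, where

$$\psi(x)=\rho(\|x\|_1-\langle g,x\rangle)\ge0.$$

Since $\psi(x')=\Gamma$, strong convexity gives $\|e\|^2\le\Gamma$. The iteration map is nonexpansive [19], and $w^0-w'=A^\top y-x'$ with $y$ as in (3.5). Hence

$$\|x^k-x'\|\le\|w^k-w'\|\le\sqrt{V^2-\tfrac34X^2}+k\sqrt\Gamma .$$

By (3.7), $\|x^k-\bar x\|\ge3X/(32D)-k\sqrt\Gamma\ge X/(16D)$. □

## 4. Random sensing matrices

It remains to find out how small a positive margin can be. Among the $n-s$ smallest entries of a vector, the $j$ largest carry at least a fraction $j/n$ of the $\ell_1$-mass. Thus

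$$\|v\|_1-\|v\|_{(s+j)}\le(1-j/n)\big(\|v\|_1-\|v\|_{(s)}\big)\qquad(s+j\le n). \tag{4.1}$$

**Lemma 4.1.** *If $j\ge1$ and $\|p\|_0\le s_*(A)-j$, then $\lambda_A(p)\ge j/n$.*

*Proof.* Let $s=s_*(A)-j$, and let $v\in\ker A$ with $\|v\|_1=1$. By (4.1) and Proposition 2.1, $\frac12<(1-j/n)(1-\|v\|_{(s)})$. Hence $\varphi_p(v)\ge1-2\|v\|_{(s)}\ge j/n$. □

**Lemma 4.2.** *Let $n\ge4$, let $B$ be $D$-regular, let $0<\varepsilon\le1/(16D^2)$, and put $h=\lceil4D^2\varepsilon n\rceil$. There is a pattern $p^0$ with $\|p^0\|_0=s_*(B)+1+h$ such that every $B'$ with $\|B'-B\|\le\varepsilon$ is $2D$-regular and satisfies*

$$|s_*(B')-s_*(B)|\le h,\qquad\lambda_{B'}(p^0)\le0 .$$

*Proof.* The singular values of $B'$ lie in $[1/(2D),2D]$. If $v\in\ker B'$, its distance from $\ker B$ is at most $D\|Bv\|\le D\varepsilon\|v\|$. Applying (2.5) to its projection onto $\ker B$ gives

$$\|v\|_1\ge\sqrt n\Big(\frac{1-D\varepsilon}D-D\varepsilon\Big)\|v\|\ge\frac{\sqrt n}{2D}\|v\|.$$

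So $B'$ is $2D$-regular.

Let $(B_1,B_2)$ be either $(B,B')$ or $(B',B)$, and put $s=s_*(B_1)$. Since $s<n/2$ and $h\le\lceil n/4\rceil$, we have $s+1+h\le n$. Choose $v\in\ker B_1$ with $\|v\|_1=1$ and $\|v\|_{(s+1)}\ge1/2$. Let $p$ carry the signs of the $s+1+h$ entries of $v$ of largest modulus, with a zero entry counted as positive. By (4.1), $\varphi_p(v)\le-h/n$.

The projection $v'$ of $v$ onto $\ker B_2$ satisfies

$$\|v-v'\|_1\le\sqrt n\cdot2D\varepsilon\|v\|\le4D^2\varepsilon\le\min\{h/n,\,1/4\}.$$

Hence $v'\ne0$ and $\varphi_p(v')\le0$. Therefore $\lambda_{B_2}(p)\le0$ and $s_*(B_2)\le s+h$. When $B_1=B$, the pattern $p$ does not depend on $B'$, and we take it as $p^0$. □

The next lemma is a random subset sum estimate in which each signed sum has its own target. The second moment argument goes back to Karmarkar et al. [17].

**Lemma 4.3.** *Let $L\ge1$ and let $w$ be standard Gaussian in $R^\ell$. For each $\sigma\in\{-1,1\}^\ell$, fix an interval $U_\sigma\subset[-L,L]$ of length $\sqrt\ell\,2^{-\ell}$. With probability at least $1-C_L/\sqrt\ell$, some $\sigma$ satisfies $\langle\sigma,w\rangle/\sqrt\ell\in U_\sigma$. Here $C_L$ depends only on $L$.*

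*Proof.* In this proof, $c_L$ and $C_L$ denote positive constants depending only on $L$. Let $\mathcal A_\sigma$ be the event $\langle\sigma,w\rangle/\sqrt\ell\in U_\sigma$. Then $\mathbb P(\mathcal A_\sigma)\ge c_L\sqrt\ell\,2^{-\ell}$. Put

$$Z=2^{-\ell}\sum_\sigma\frac{\mathbf 1_{\mathcal A_\sigma}}{\mathbb P(\mathcal A_\sigma)},\qquad Q(\sigma,\sigma')=\frac{\mathbb P(\mathcal A_\sigma\cap\mathcal A_{\sigma'})}{\mathbb P(\mathcal A_\sigma)\mathbb P(\mathcal A_{\sigma'})}.$$

We have $\mathbb EZ=1$, and $\mathbb EZ^2$ is the mean of $Q$ over independent uniform $\sigma,\sigma'$.

Let $\gamma=\langle\sigma,\sigma'\rangle/\ell$ be the correlation of the two normalized sums. For $|\gamma|<1$, the ratio of their joint density to the product of their densities at $(a,a')\in[-L,L]^2$ is

$$\frac1{\sqrt{1-\gamma^2}}\exp\Big(\frac{2\gamma aa'-\gamma^2(a^2+a'^2)}{2(1-\gamma^2)}\Big)\le\frac{e^{|\gamma|L^2}}{\sqrt{1-\gamma^2}},$$

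where we used $a^2+a'^2\ge2|aa'|$. There are three cases.

- If $|\gamma|\le1/2$, then $Q\le1+C_L|\gamma|$. The mean of $|\gamma|$ is at most $\ell^{-1/2}$.
- If $1/2<|\gamma|<1$, then $1-\gamma^2\ge2/\ell$, so $Q\le\sqrt\ell\,e^{L^2}$. By Hoeffding's inequality, this case has probability at most $2e^{-\ell/8}$.
- If $|\gamma|=1$, then $Q\le1/\mathbb P(\mathcal A_\sigma)$. This case has probability $2^{1-\ell}$.

Thus $\mathbb EZ^2\le1+C_L/\sqrt\ell$, and Chebyshev's inequality gives $\mathbb P(Z=0)\le C_L/\sqrt\ell$. □

**Lemma 4.4.** *Let $G$ be a standard Gaussian $m\times n$ matrix with $2\le m<n$. With probability at least $1-n^{-1/2}$, every pattern $p$ satisfies $|\lambda_G(p)|\ge3^{-n}/n$.*

*Proof.* On each closed orthant, $\varphi_p$ and $\|\cdot\|_1$ are linear. Hence the minimum in (2.3) is attained at a vertex of a polytope defined by sign constraints and $m+1$ equations. Such a vertex $v$ has at most $m+1$ nonzero entries. Almost surely, any $m$ columns of $G$ are linearly independent. So $v$ spans the kernel of a set $S$ of $m+1$ columns, and $\lambda_G(p)=\langle\zeta,v\rangle/\|v\|_1$ for some $\zeta\in\{-1,1\}^S$.

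Now fix $S$ and $\zeta$, and let $v$ span this kernel. Up to sign, $v/\|v\|$ is uniform on the unit sphere of $R^S$. The density of one coordinate of a uniform unit vector in $R^{m+1}$ is at most $\sqrt{m/(2\pi)}$. Since $\|v\|_1\le\|\zeta\|\|v\|$, we get

$$\mathbb P\big(|\langle\zeta,v\rangle|\le\varepsilon\|v\|_1\big)\le\varepsilon\sqrt n.$$

There are at most $3^n$ pairs $(S,\zeta)$. Take $\varepsilon=3^{-n}/n$ and apply the union bound. □

We come to the central result. It is stated in the perturbation model of smoothed analysis [21]. The signal is chosen after the matrix has been perturbed.

**Theorem 4.1.** *For every $D\ge1$ there are $c,C>0$ with the following property. Let $B\in R^{m\times n}$ be $D$-regular, let $\ell\le cn$ be a positive integer, and let $\ell^{-1/2}\le\eta\le c$. Put $A=B+\eta G/\sqrt n$, where $G$ is standard Gaussian. With probability at least $1-C/\sqrt\ell$, there is a pattern $p$ such that*

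$$\|p\|_0\le s_*(A)+\ell+C\eta n,\qquad 0<\lambda_A(p)\le\frac{2^{-\ell}}{\sqrt n}. \tag{4.2}$$

*Proof.* Put

$$s=s_*(B),\qquad h=\lceil20D^2\eta n\rceil,\qquad d=\lfloor n/(512D^2)\rfloor .$$

The assumptions imply $n\ge c^{-3}$ and $\eta n\ge1$, so $h\le21D^2\eta n$. We choose $c$ so small that

$$5\eta\le\frac1{16D^2},\qquad d\ge\frac n{1024D^2},\qquad 2h+\ell\le\frac d2. \tag{4.3}$$

Let $\mathcal B$ be the set of matrices within spectral distance $5\eta$ of $B$. Let $p^0$ be the pattern given by Lemma 4.2 with $\varepsilon=5\eta$.

*Step 1. A family of patterns.* By Proposition 2.1 and (2.5), $\frac12\le D\sqrt{(s+1)/n}$. Hence $s+1>d$. Choose a set $W$ of $d$ indices in the support of $p^0$, and a set $J$ of $\ell$ indices outside that support. The latter is possible by $s<n/2$ and (4.3). Put $q=p^0-p^0_W$, so that $q\neq0$. These objects do not depend on $G$.

Regard vectors in $R^J$ as vectors in $R^n$, and consider the patterns

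$$p=q+\sigma+p^0_{W'},\qquad\sigma\in\{-1,1\}^J,\quad W'\subset W. \tag{4.4}$$

We claim that all of them satisfy

$$\varphi_p(v)+\langle q,v\rangle\ge\tfrac14\|v\|_1\qquad\text{for }v\in\ker B',\ B'\in\mathcal B. \tag{4.5}$$

Indeed, $\varphi_p(v)\ge\varphi_q(v)-2\|v_{W\cup J}\|_1$. Thus the left side of (4.5) is at least

$$\sum_{i:\,q_i=0}|v_i|-2\|v_{W\cup J}\|_1.$$

The sum is at least $\frac12\|v\|_1$, because $\|q\|_0=s+1+h-d\le s-h\le s_*(B')$. Since $B'$ is $2D$-regular, we also have $\|v_{W\cup J}\|_1\le\sqrt{2d}\,\|v\|\le\frac18\|v\|_1$. This proves (4.5).

*Step 2. Splitting off a rank-one part of the noise.* Write $G=G^\perp+\zeta q^\top/\|q\|$, where $\zeta=Gq/\|q\|$ is standard Gaussian and independent of $G^\perp$. Then $A=\tilde B+\kappa_0\zeta q^\top$ with

$$\tilde B=B+\frac{\eta}{\sqrt n}G^\perp,\qquad\kappa_0=\frac\eta{\sqrt n\,\|q\|}\ge\frac1{n\sqrt\ell}.$$

Let $\Theta$ be the submatrix of $\tilde B$ with columns in $J$ if this submatrix has norm at most $2D$, and let $\Theta=0$ otherwise. Put

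$$\kappa=\frac1{2Dn\sqrt\ell}.$$

Then $\Sigma=\kappa_0^2I-\kappa^2\Theta\Theta^\top$ is positive semidefinite. Given $\tilde B$, the vector $\kappa_0\zeta$ has the law of $\zeta^\circ+\kappa\Theta w$, where $\zeta^\circ\sim N(0,\Sigma)$ and $w$ is an independent standard Gaussian vector in $R^J$. We may therefore realize $A$ as

$$A=A^\circ+\kappa\Theta wq^\top,\qquad A^\circ=\tilde B+\zeta^\circ q^\top,$$

with $w$ independent of $A^\circ$.

By Proposition 2.2 and Chebyshev's inequality, the bounds $\|A-B\|\le3\eta$ and $\|w\|\le2\sqrt\ell$ hold with probability at least $1-2e^{-n/2}-1/\ell$. The second bound implies $\|A-A^\circ\|\le2/\sqrt n\le2\eta$. Hence

$$\mathbb P\big(A\in\mathcal B,\ A^\circ\in\mathcal B\big)\ge1-2e^{-n/2}-1/\ell. \tag{4.6}$$

Since $q_J=0$, the matrices $A^\circ$ and $\tilde B$ have the same columns in $J$. If $A^\circ\in\mathcal B$, then $\|A^\circ\|\le2D$, so $\Theta$ consists of these columns and

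$$A=A^\circ(I+\kappa wq^\top). \tag{4.7}$$

*Step 3. Coarse tuning.* Fix $A^\circ\in\mathcal B$. For a pattern $p$ of the form (4.4), define

$$b(p)=\min\{\varphi_p(v):A^\circ v=0,\ \langle q,v\rangle=1\}.$$

For every $\sigma$ we have $\lambda_{A^\circ}(p^0+\sigma)\le\lambda_{A^\circ}(p^0)\le0$. So there is a nonzero $v\in\ker A^\circ$ with $\varphi_{p^0+\sigma}(v)\le0$, and (4.5) shows that $\langle q,v\rangle>0$. Hence the feasible set in the definition of $b$ is nonempty, and $b(p^0+\sigma)\le0$. By (4.5), the minimum is attained for every $p$ in the family.

Fix $\sigma$ and start from $W'=W$. As long as $b(p)\le0$, take a minimizer $v$ and delete from $W'$ an index $i$ with the smallest $|v_i|$. (A descent to minimal unrecoverable patterns is also used in [6].)

Whenever $b(p)\le0$, we have $\lambda_{A^\circ}(p)\le0$, and so

$$s+1+h+\ell-(d-|W'|)=\|p\|_0\ge s_*(A^\circ)+1\ge s-h+1.$$

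By (4.3), this gives $|W'|\ge d/2$. In particular a deletion is always possible, and the process ends at a pattern with $b(p)>0$. Moreover, (4.5) gives $\|v\|_1\le4$ before each deletion. The deleted index thus has $|v_i|\le8/d$, and the new value of $b$ is at most $16/d$.

For every $\sigma$ we have obtained a pattern $p_\sigma$ of the form (4.4), with signs $\sigma$ on $J$, such that

$$0<b(p_\sigma)\le16/d. \tag{4.8}$$

Taking the first such pattern in a fixed order makes $p_\sigma$ a measurable function of $A^\circ$.

*Step 4. Fine tuning.* Since $\langle q,w\rangle=0$, the inverse of $I+\kappa wq^\top$ is $I-\kappa wq^\top$. By (4.7), the map $v\mapsto v-\kappa\langle q,v\rangle w$ sends $\ker A^\circ$ onto $\ker A$. It preserves $\langle q,v\rangle$. It changes only the coordinates in $J$, on which $\varphi_{p_\sigma}$ is linear. Consequently

$$\min\{\varphi_{p_\sigma}(v):Av=0,\ \langle q,v\rangle=1\}=b(p_\sigma)+\kappa\langle\sigma,w\rangle. \tag{4.9}$$

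The right side of (4.9) lies in $(0,\kappa\ell2^{-\ell}]$ exactly when $\langle\sigma,w\rangle/\sqrt\ell$ lies in

$$U_\sigma=-2Dn\,b(p_\sigma)+\big(0,\sqrt\ell\,2^{-\ell}\big].$$

By (4.3) and (4.8), $U_\sigma\subset[-L,L]$ with $L=2^{15}D^3$. These intervals depend only on $A^\circ$, so Lemma 4.3 applies conditionally on $A^\circ$.

Together with (4.6), this shows that the following holds with probability at least $1-C/\sqrt\ell$. The matrix $A$ belongs to $\mathcal B$, and for some $p=p_\sigma$ the minimum in (4.9) is positive and at most $\kappa\ell2^{-\ell}\le2^{-\ell}/\sqrt n$.

We verify (4.2) for this $p$. Let $v\in\ker A$ be nonzero. If $\langle q,v\rangle>0$, then $\varphi_p(v)>0$ by (4.9). If $\langle q,v\rangle\le0$, then $\varphi_p(v)>0$ by (4.5). Hence $\lambda_A(p)>0$. A minimizer in (4.9) has $\|v\|_1\ge\langle q,v\rangle=1$, so $\lambda_A(p)\le2^{-\ell}/\sqrt n$. Finally,

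$$\|p\|_0\le s+1+h+\ell\le s_*(A)+\ell+2h+1\le s_*(A)+\ell+43D^2\eta n.\qquad\square$$

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and $\beta\in(0,1/2)$. Let $m=\lfloor\delta n\rfloor$, and let $A$ be obtained by orthonormalizing the rows of a standard Gaussian $m\times n$ matrix. There are $c,C>0$, depending only on $\delta$ and $\beta$, such that for each integer $\ell\in[C,cn]$ the following statements hold with probability at least $1-C/\sqrt\ell$. They hold simultaneously for all $\rho>0$, $t\in[0,1]$ and $\varepsilon\in(0,1)$. We write $u^*$ for the solution of (2.1) and $R=\|u^0-u^*\|$.*

(i) *If the solution of (1.1) has at most $s_*(A)-j$ nonzero entries, where $j\ge1$, then Algorithm 2.1 satisfies $\|u^k-u^*\|\le\varepsilon R$ for every $u^0$ and all*
$$k\ge C\,\frac nj\Big(\frac nj+\frac R\rho\Big)\log\frac1\varepsilon .$$

(ii) *For every $X\ge2\rho\sqrt n$ there are a signal $\bar x$ and data $y$ with*
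$$\|\bar x\|=X,\qquad\|\bar x\|_0\le s_*(A)+\ell+\frac{Cn}{\sqrt\ell},\qquad\|y-A\bar x\|\le\rho\sqrt n,$$
*such that $\bar x$ is the unique solution of (1.1). Started from $u^0=0$ or $u^0=u[A^\top y]$, Algorithm 2.1 has $R\le\sqrt2X$ and*
$$\|u^k-u^*\|\ge cX\qquad\text{for all }k\le2^\ell\,\frac X{16\rho}.$$
*For all but at most $CX/\rho$ of these $k$, also $\|x^k-\bar x\|\ge cX$. With the data and starting points of Theorem 3.3, ISTA has error at least $cX$ for all $k\le c\,2^\ell$, and FISTA and Douglas–Rachford splitting have error at least $cX$ for all $k\le c\,2^{\ell/2}$.*

(iii) *For every $y$, the solution of (1.1) is unique, and Algorithm 2.1 satisfies $\|u^k-u^*\|\le\varepsilon R$ for every $u^0$ and all*
$$k\ge Cn^29^n(1+R/\rho)\log(1/\varepsilon).$$

*Proof.* By Proposition 2.2, $A$ is $D$-regular with $D=D(\delta)$, outside an event of exponentially small probability. Part (i) then follows from Lemma 4.1 and Theorem 3.1.

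For (ii), let $G'$ and $G$ be independent standard Gaussian matrices and put $\eta=\ell^{-1/2}$. The matrix $(G'+\eta G)/\sqrt n$ is a multiple of a standard Gaussian matrix, so we may assume that $A$ is obtained by orthonormalizing its rows. Margins and $s_*$ depend only on the kernel. Condition on $G'$ and apply Theorem 4.1 to $B=G'/\sqrt n$, which is $D$-regular outside an event of exponentially small probability. This yields a pattern satisfying (4.2). For this pattern, (3.4) gives $K\ge2^\ell X/(16\rho)$. Now apply Lemma 3.3 and Theorems 3.2 and 3.3.

For (iii), any solution $x^*$ of (1.1) also solves (1.2) with data $Ax^*$. Hence $\lambda_A(\operatorname{sign}x^*)\ge0$, and Lemma 4.4 improves this to $\lambda_A(\operatorname{sign}x^*)\ge3^{-n}/n$. Lemma 3.2 and Theorem 3.1 finish the proof. □

For $n^{2/3}\ll\ell\le cn$, the sparsity in (ii) is at most $s_*(A)+(1+o(1))\ell$. For $\ell$ proportional to $n$, the bounds in (ii) and (iii) are both exponential in $n$. We close the section with three consequences.

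*Remark 4.1.* The rate in [11] is derived from an inequality $\|u^k-u^*\|\le\tau\|u^k-z^k\|$. If it holds for all $k$ on the instance in (ii), then (3.6) and (3.8) give

$$\tau^2\ge\frac{(1-4\beta^2)K}{512D^2}.$$

Thus $\tau$ is at least a constant multiple of $2^{\ell/2}$.

*Remark 4.2.* The active columns of the hard instance are well conditioned. Let $S$ be the support of $\bar x$ and suppose that $|S|\le\frac32s_*(A)$. This holds in (ii) when $\ell$ is large and $\ell/n$ is small, because $s_*(A)+1\ge n/(4D^2)$. Then $\|v_S\|_1\le\frac34\|v\|_1$ on $\ker A$. For $x$ supported on $S$, write $x=v+A^\top Ax$ with $v\in\ker A$. We get

$$\tfrac14\|v\|_1\le\|v_{S^c}\|_1\le\sqrt n\,\|Ax\|,$$

and (2.5) gives $\|x\|\le5D\|Ax\|$. So the slow convergence cannot be detected from the singular values of the active columns.

*Remark 4.3.* A small margin also limits every algorithm that reads the matrix inexactly, by a two-input argument of the kind used in [2]. In Lemma 3.3, assume $\lambda\le1/8$ and let $S$ be the support of $\bar x$. Let $\Lambda$ be diagonal, with entries $1$ on $S$ and $1+8\lambda$ elsewhere. Then $\|A\Lambda-A\|\le8\lambda$.

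Let $\tilde x$ solve (1.2) with matrix $A\Lambda$ and data $A\bar x$. The vector $x'/(1+8\lambda)$ is feasible for this problem, and $\Lambda\tilde x$ is feasible for the problem with matrix $A$. Hence

$$\|\bar x\|_1\le\|\Lambda\tilde x\|_1\le\frac{\|x'\|_1}{1+8\lambda}+8\lambda\|\tilde x_{S^c}\|_1.$$

Since $\|x'\|_1=\frac{1+\lambda}{1-\lambda}\|\bar x\|_1$, this yields $\|\tilde x-\bar x\|_1\ge\|\tilde x_{S^c}\|_1\ge\frac14\|\bar x\|_1$. For the signal in Theorem 4.2(ii), a change in $A$ of norm at most $2^{3-\ell}/\sqrt n$ therefore moves the solution of (1.2) by at least a quarter of its $\ell_1$-norm.

## 5. Conclusion

For row-orthonormalized Gaussian matrices with proportional dimensions, the linear rate of Algorithm 2.1 admits a uniform polynomial bound below the strong recovery threshold and no such bound beyond a window of width $O(n^{2/3})$ above it. From the usual starting points, about $\ell$ further nonzero entries force $2^\ell$ iterations in the worst case, for $n^{2/3}\ll\ell\le cn$. No admissible choice of $\beta$ and $t$ avoids this, and FISTA and Douglas–Rachford splitting are exponentially slow on the same signals.

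We have not determined the true width of the window or the best constant in the exponent. We also leave open whether the lower bound for (1.1) holds without the noise term in (3.5).
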